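# How much data is sufficient to tune an algorithm that branches? Tight generalization guarantees for adaptively decomposable duals

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning an algorithm on a training set is safe once the set is large compared with the pseudo-dimension of the algorithm family. The standard bound on this dimension is due to Balcan, DeBlasio, Dick, Kingsford, Sandholm, and Vitercik. It assumes that, on each instance, performance is piecewise structured with respect to a fixed list of $k$ boundary functions. Algorithms, however, choose later comparisons according to the answers to earlier ones, and a fixed list must cover all possible runs.

We allow each boundary function to be replaced by a decision tree that evaluates boundary functions in batches. Suppose that the logarithms of the batch sizes sum to at most $\Lambda$ on every path, and that the piece and boundary classes have dual dimensions $a$ and $d$. We prove that the pseudo-dimension is at most $5a+2d\log_2 k+11d\Lambda$. The earlier setting is the case $\Lambda=1$. The bound is tight up to a constant factor for all values of the four parameters, and we determine the exact leading term when $k$ or the batches are large. The proof rests on a Sauer lemma for adaptive queries. We also prove a tight version for polynomial boundaries. It removes the factor of network depth from the term that grows with the number of decisions in the known bound for neural branch-and-cut policies.

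## 1 Introduction

In data-driven algorithm design, one selects an algorithm's parameters by their average performance on sampled instances. Gupta and Roughgarden [14] cast this as a learning problem. Each parameter setting $\rho$ defines a utility function $u_\rho$ on instances, and the pseudo-dimension of the class $\mathcal U=\{u_\rho\}$ controls how many samples suffice.

Balcan et al. [4] bound this dimension through the *dual* functions $\rho\mapsto u_\rho(x)$. They assume that, for each instance $x$, some $k$ Boolean boundary functions from a class $\mathcal G$ cut the parameter space into regions, and that on each region the dual equals a piece function from a class $\mathcal F$. Write $a=\mathrm{Pdim}(\mathcal F^*)$ and $d=\mathrm{VC}(\mathcal G^*)$ for the dimensions of the dual classes. Their main theorem states that
$$\mathrm{Pdim}(\mathcal U)=O\big((a+d)\log(a+d)+d\log k\big).\tag{1}$$

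The hypothesis of (1) ignores the order in which an algorithm inspects its parameters. Consider an algorithm that runs for $r$ rounds and makes $m$ comparisons in each. A round can have about $(m/d)^d$ outcomes, and each outcome can lead to different comparisons in the next round. The list of all possible comparisons is then exponentially long in $dr$, so (1) pays the factor $d$ twice. We show that it need only be paid once.

### 1.1 Our contributions

A *boundary tree* evaluates a batch of boundary functions at each internal node and branches on the answers. A batch of $m$ functions costs $\lceil\log_2(m+1)\rceil$, and a tree costs as much as its most expensive path. Batch sizes may depend on the instance and on earlier answers. If each dual function is piecewise structured with respect to $k$ trees of cost at most $\Lambda$, we prove (Theorem 3.3) that
$$\mathrm{Pdim}(\mathcal U)\le 5a+2d\log_2k+11d\Lambda .$$
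The same inequality holds for fat-shattering dimensions at every scale, so it also applies to piece classes whose duals have infinite pseudo-dimension.

The table compares the available bounds for constant pieces and $k$ trees, each with $r$ rounds of $m\ge2$ comparisons.

| Method | Bound, up to a constant factor |
|---|---|
| List every comparison and apply (1) | $d\log(2dk)+dr\min\{m,\ d\log m\}$ |
| Apply Sauer's lemma once per round, as in [6, 8] | $dr\log k+dr\log(mr)$ |
| Theorem 3.3 | $d\log k+dr\log m$ |

Section 7 gives an example in which the first two rows are of order $d^3$ and the third is of order $d^2\log d$.

Our bound is optimal up to a constant factor for every $a,d,k,\Lambda$. We also find the worst-case pseudo-dimension up to a factor $1+o(1)$ whenever $\Lambda+\log k$ is large compared with the number of rounds (Theorem 3.7). This includes the setting of [4] as $k\to\infty$, uniformly in $a$ and $d$. For polynomial boundaries we obtain the optimal dependence on the degree as well (Theorem 3.9).

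**Proof insights.** We bound the number of cells in the overlay of many trees in two steps. A shifting argument shows that the overlay has no more cells than the overlays of all $d$-element subfamilies together. To count the cells of $d$ trees, we let each batch occupy a time interval as long as its cost. Working backward in time, we encode a cell by marking some comparisons, so that those marked at any one moment are shattered. At most $d$ are then marked at once. Naming a marked comparison takes one bit per unit of time that it occupies, so the code has length $O(d\Lambda)$.

**Parameterized search algorithms.** Suppose a solver makes $T$ choices, each among $m$ actions, using a ReLU network with $W$ weights, $L$ hidden layers, and $U$ hidden units. Cheng and Basu [10] prove the bound $O(WLT\log m+WL\log U)$. We improve the first term to $WT\log m$.

**Computational biology and voting.** We replace the exponential dependence on guide-tree depth in the multiple alignment bound of [4] by a linear one. We also close the logarithmic gap left in [4] for neutral affine maximizers.

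### 1.2 Additional related research

**Fixed lists of boundaries.** Refining Goldberg and Jerrum [13], Bartlett, Indyk, and Wagner [7] prove the bound $O(p\log(k\Delta))$ for algorithms with $p$ real parameters and $k$ distinct predicates of degree $\Delta$. Later frameworks allow Pfaffian predicates [5] and quantified formulas [16, 19], which we do not treat. These results count all the predicates that can occur for an instance.

When $\Lambda=1$, removing the factor $\log(a+d)$ from (1) needs only the sharp form of Sauer's lemma. Similar calculations appear in [2, 7, 10], and we claim no novelty for that step.

**Counting by rounds.** Refining a partition one layer at a time is the usual approach for neural networks [6, 8]. Alonso and Montaña [3] bound VC-dimension in terms of parallel running time. For $n$ trees with $r$ rounds, counting by rounds gives a number of cells that grows like $n^{dr}$. Our count grows like $n^d$.

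**Related combinatorics.** We use Pajor's form [20] of Sauer's lemma [22], and we adapt the shifting technique of Alon [1] and Frankl [12] to trees. Claim 3.5 is an abstract relative of Weibel's theorem [24], which controls the faces of a Minkowski sum through its small partial sums. The multiclass Sauer lemma of Hanneke et al. [15] is stated in terms of the alphabet size. Here that would be the number of leaves of a tree, which can be exponential in $d\Lambda$.

The real-algebraic ingredients in Appendix B are classical [9, 17, 23]. Our lower bounds combine bit extraction [6, 8] with covering codes [11].

## 2 Notation and problem statement

Logarithms are to base 2 unless written $\ln$, and $\binom n{\le j}=\sum_{i\le j}\binom ni$. Let $\mathcal P$ be a nonempty set of parameter settings and $\mathcal X$ a set of instances. We study a class $\mathcal U=\{u_\rho:\mathcal X\to[0,H]\mid\rho\in\mathcal P\}$ through its dual functions $u_x^*(\rho)=u_\rho(x)$, which form the class $\mathcal U^*$.

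For $\gamma\ge0$, a class $\mathcal H$ *$\gamma$-shatters* points $y_1,\dots,y_N$ if there are targets $z_1,\dots,z_N$ with the following property. For each $b\in\{0,1\}^N$, some $h\in\mathcal H$ has $h(y_i)\ge z_i+\gamma$ when $b_i=1$ and $h(y_i)<z_i-\gamma$ when $b_i=0$. The largest such $N$ is $\mathrm{Pdim}_\gamma(\mathcal H)$. The case $\gamma=0$ is the pseudo-dimension $\mathrm{Pdim}$, written $\mathrm{VC}$ for Boolean classes.

Under the usual measurability conditions, with probability $1-\delta$ over $N$ independent instances from any distribution, every $\rho$ satisfies
$$\Big|\frac1N\sum_{i=1}^Nu_\rho(x_i)-\mathbb E\,u_\rho(x)\Big|=O\left(H\sqrt{\frac{\mathrm{Pdim}(\mathcal U)+\ln(2/\delta)}N}\right);\tag{2}$$
see [18, 21]. Our task is therefore to bound $\mathrm{Pdim}(\mathcal U)$.

For a class $\mathcal H$ of functions on $\mathcal P$, the dual class $\mathcal H^*$ consists of the evaluations $h\mapsto h(\rho)$. We say that $P\subseteq\mathcal P$ *shatters* Boolean functions $g_1,\dots,g_m$ if $(g_1(\rho),\dots,g_m(\rho))$ takes all $2^m$ values on $P$. For $m=0$ this means that $P$ is nonempty. Thus $\mathrm{VC}(\mathcal G^*)$ is the largest number of functions in $\mathcal G$ that $\mathcal P$ shatters. It is at most $p$ for halfspaces in $\mathbb R^p$. Constant piece functions have $\mathrm{Pdim}(\mathcal F^*)=0$.

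Throughout, $d\ge1$ is an integer with $\mathrm{VC}(\mathcal G^*)\le d$.

## 3 Generalization guarantees for adaptive decompositions

**Definition 3.1 (Boundary tree).** A *boundary tree* over $\mathcal G\subseteq\{0,1\}^{\mathcal P}$ is a finite rooted tree $T$. Each internal node $v$ carries a list, or *batch*, of $k_v\ge1$ functions from $\mathcal G$, and has one child for each vector in $\{0,1\}^{k_v}$. A parameter $\rho$ descends from the root according to the values of these functions and ends at a leaf $T(\rho)$.

The *cost* of $v$ is $\ell_v=\lceil\log(k_v+1)\rceil$. The *cost* of $T$ is the largest sum of node costs on a root-to-leaf path. Its *depth* is the largest number of internal nodes on such a path.

A node that no parameter reaches can be made a leaf, so only actual runs contribute to the cost. The depth never exceeds the cost.

**Definition 3.2.** Let $k,\Lambda\ge1$ be integers. The class $\mathcal U^*$ is *$(\mathcal F,\mathcal G,k,\Lambda)$-adaptively decomposable* if the following holds for every instance $x$. There are boundary trees $T_1,\dots,T_k$ over $\mathcal G$ of cost at most $\Lambda$, and a function $f_o\in\mathcal F$ for each $k$-tuple $o$ of leaves, such that
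$$u_x^*(\rho)=f_{(T_1(\rho),\dots,T_k(\rho))}(\rho)\qquad\text{for all }\rho\in\mathcal P .$$

A tree of cost 1 is a single boundary function. Hence $\Lambda=1$ gives the $(\mathcal F,\mathcal G,k)$-piecewise decomposability of [4].

**Theorem 3.3.** *If $\mathcal U^*$ is $(\mathcal F,\mathcal G,k,\Lambda)$-adaptively decomposable, then for every $\gamma\ge0$,*
$$\mathrm{Pdim}_\gamma(\mathcal U)\le5\,\mathrm{Pdim}_\gamma(\mathcal F^*)+2d\log k+11d\Lambda .$$

The main step is a Sauer lemma for trees. Given trees $T_1,\dots,T_n$ and $I\subseteq[n]$, let
$$X_I=\{(T_i(\rho))_{i\in I}:\rho\in\mathcal P\},\qquad M(I)=|X_I| .$$
The parameters that produce a given tuple form a *cell*, so $M(I)$ counts cells.

**Lemma 3.4.** *Let $T_1,\dots,T_n$ be boundary trees over $\mathcal G$ of cost at most $\Lambda$ and depth at most $r$, where $1\le r\le\Lambda$. Then*
$$M([n])\le\binom n{\le d}\,2^{d\Lambda}\left(\frac{e^2\Lambda}r\right)^{dr}\le\binom n{\le d}\,2^{4d\Lambda}.$$

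We prove the lemma through two claims. The first holds for trees of any cost.

**Claim 3.5.** *If $n\ge d$, then $M([n])\le\sum_{|I|=d}M(I)$.*

*Proof.* Replace each batch by a binary subtree that evaluates its functions one at a time. The leaves are unchanged, and each internal node $w$ now carries one function $g_w$.

For a nonempty set $Q$ of leaves of one tree, let $\beta(Q)$ consist of a symbol $*$ together with all internal nodes both of whose child subtrees meet $Q$. Put $\beta(\emptyset)=\emptyset$. The paths to $q$ leaves of a binary tree branch at exactly $q-1$ nodes, so $|\beta(Q)|=|Q|$. Also, $Q\subseteq Q'$ implies $\beta(Q)\subseteq\beta(Q')$.

Let $Y$ be a set of tuples whose $j$th coordinates are leaves of $T_j$. Fixing all the other coordinates leaves a set $Q$ of possible $j$th coordinates, which we call a fiber. Let $\beta_jY$ be the result of replacing every fiber $Q$ by $\beta(Q)$. This operation preserves cardinality and inclusion. Let $Y_I$ be obtained from $X_I$ by applying $\beta_j$ for all $j\in I$ in increasing order. Then $|Y_I|=M(I)$.

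*Every tuple in $Y_{[n]}$ has at most $d$ coordinates other than $*$.* We show by induction on $j$ that if $y\in\beta_j\cdots\beta_1X_{[n]}$, then the set
$$\{\rho:T_i(\rho)=y_i\text{ for all }i>j\}$$
shatters the functions $g_{y_i}$ with $i\le j$ and $y_i\ne*$. For $j=0$, this says that the set is nonempty, which is true.

Let $j\ge1$. If $y_j=*$, apply the induction hypothesis to any leaf of the fiber that produced $y_j$. If $y_j$ is a node $w$, that fiber contains a leaf below each child of $w$. Apply the induction hypothesis to both leaves. The two resulting sets shatter the same earlier functions, and $g_w$ is 0 on one and 1 on the other. This completes the induction, and $j=n$ gives the assertion.

*The projection $\pi_I$ to the coordinates in $I$ maps $Y_{[n]}$ into $Y_I$.* For $j\notin I$ we have $\pi_I\beta_jY=\pi_IY$. For $j\in I$, each fiber of $Y$ lies in the corresponding fiber of $\pi_IY$, so $\pi_I\beta_jY\subseteq\beta_j\pi_IY$. Applying these relations for $j=1,\dots,n$ gives the assertion.

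Finally, $\pi_I$ is injective on tuples that equal $*$ outside $I$, so $Y_{[n]}$ contains at most $M(I)$ such tuples. Every tuple in $Y_{[n]}$ is of this kind for some $I$ of size $d$. ∎

**Claim 3.6.** *Under the hypotheses of Lemma 3.4, $M([n])\le2^{d\Lambda}(e^2\Lambda/r)^{rn}$.*

*Proof.* For a node $v$, let $s_v$ be the total cost of its proper ancestors. For an internal node, put $s_v^+=s_v+\ell_v$, and call $v$ *active* at the integer times $t$ with $s_v\le t<s_v^+$.

The *state* of $\rho$ at time $\tau$ is $\sigma=(v_1,\dots,v_n)$, where $v_i$ is the last node on the path of $\rho$ in $T_i$ with $s_{v_i}\le\tau$. Each $v_i$ is a leaf or is active at time $\tau$. Let $P_\sigma$ be the set of parameters with state $\sigma$ at time $\tau$. The *outcomes* of $\sigma$ are the tuples $(T_i(\rho))_{i\le n}$ with $\rho\in P_\sigma$.

A *marking* of an outcome chooses a set $A_v\subseteq[k_v]$ of positions in the batch of each internal node $v$ on the paths from $v_1,\dots,v_n$ (inclusive) to its leaves. The *record* of the marking is $w=(w_1,\dots,w_n)$, where $w_i$ lists the pairs $(\ell_v,A_v)$ along the $i$th path. A record does not name the nodes.

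We show that, for every $\tau\in\{0,\dots,\Lambda\}$ and every state $\sigma$ at time $\tau$, the outcomes of $\sigma$ can be marked so that:

- (a) distinct outcomes have distinct records;
- (b) for each outcome, $P_\sigma$ shatters the list of all functions marked at $v_1,\dots,v_n$;
- (c) for each outcome and each $t\ge\tau$, its nodes active at time $t$ carry at most $d$ marks in total.

We use backward induction on $\tau$. At time $\Lambda$ every $v_i$ is a leaf, so there is one outcome and nothing to mark.

Let $\tau<\Lambda$. Let $J$ be the set of indices $i$ for which $v_i$ is internal and $s_{v_i}^+=\tau+1$. Let $E=\{(i,j):i\in J,\ j\in[k_{v_i}]\}$ index the functions in these batches. The possible next states are $\sigma_b$, where $b\in\{0,1\}^E$ ranges over the answer vectors attained on $P_\sigma$. Their outcomes partition those of $\sigma$. Mark the outcomes of each $\sigma_b$ by induction.

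For each record $w$, let
$$Y_w=\{b:\text{some outcome of }\sigma_b\text{ has record }w\}\subseteq\{0,1\}^E .$$
By Lemma A.1, there is an injection $\phi_w$ from $Y_w$ to the subsets of $E$ that $Y_w$ shatters. Take an outcome of $\sigma_b$ with record $w$. Keep its marks, and at the nodes $v_i$ with $i\in J$ mark the positions in $\phi_w(b)$. We check the three properties.

For (a), note that $J$ is determined by $\sigma$ and $\tau$. Removing the first pair from each list indexed by $J$ recovers both $w$ and $\phi_w(b)$ from the new record. These determine $b$, and then $w$ determines the outcome by induction.

For (b), consider the functions marked at the nodes $v_i$ with $i\notin J$. These nodes belong to every next state, and their marks are read from $w$. The marked functions are therefore the same for all $b'\in Y_w$. By induction, $P_{\sigma_{b'}}$ shatters them for every $b'\in Y_w$. Since $Y_w$ shatters $\phi_w(b)$, we can first choose $b'\in Y_w$ to give the newly marked functions any prescribed values. We can then choose $\rho\in P_{\sigma_{b'}}$ to do the same for the other marked functions.

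For (c), the case $t=\tau$ follows from (b). The newly marked nodes are not active at later times, so the other cases follow by induction.

It remains to count the records at time 0, when the state consists of the roots. Summing (c) over $t=0,\dots,\Lambda-1$ gives
$$\sum_v\ell_v|A_v|\le d\Lambda .\tag{3}$$
The costs in one list are determined by their partial sums, which form a subset of $[\Lambda]$ of size at most $r$. There are thus at most $(e\Lambda/r)^{rn}$ choices for all the costs.

Fix these costs. There are at most $rn$ sets $A_v\subseteq[2^{\ell_v}]$ to choose. The number of choices satisfying (3) is at most
$$\sum_{(A_v)}2^{\,d\Lambda-\sum_v\ell_v|A_v|}=2^{d\Lambda}\prod_v\big(1+2^{-\ell_v}\big)^{2^{\ell_v}}\le2^{d\Lambda}e^{rn},$$
where the sum ranges over all choices. The claim now follows from (a). ∎

*Proof of Lemma 3.4.* If $n\le d$, use Claim 3.6. Otherwise, apply Claim 3.6 to each term in Claim 3.5. For the last inequality of the lemma, $r(2+\ln(\Lambda/r))\le r+\Lambda\le2\Lambda$ and $e^2<8$. ∎

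*Proof of Theorem 3.3.* Let $a=\mathrm{Pdim}_\gamma(\mathcal F^*)$. Suppose that $x_1,\dots,x_N$ are $\gamma$-shattered, and fix a parameter $\rho_b$ realizing each $b\in\{0,1\}^N$. By Lemma 3.4, the $kN$ trees of these instances have at most $\binom{kN}{\le d}2^B$ cells, with $B=4d\Lambda$.

On one cell, each $u_{x_i}^*$ agrees with a single $f_i\in\mathcal F$. Let $Y$ be the set of $b$ for which $\rho_b$ lies in this cell. If $Y$ shatters $J\subseteq[N]$, then the functions $f_i$ with $i\in J$ are distinct and are $\gamma$-shattered by $\mathcal F^*$, with the same targets. Hence $|J|\le a$, and Lemma A.1 gives $|Y|\le\binom N{\le a}$. Summing over the cells,
$$2^N\le2^B\binom{kN}{\le d}\binom N{\le a}.\tag{4}$$

By Lemma A.2, $\binom{kN}{\le d}\le(8k)^de^{N/8}$ and $\binom N{\le a}\le8^ae^{N/8}$. Since $(1-\frac14\log e)^{-1}<1.57$, we obtain
$$N\le1.57\,(3a+3d+d\log k+B).\tag{5}$$
Substituting $B=4d\Lambda$ and using $\Lambda\ge1$ proves the theorem. ∎

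We next show that the theorem is tight. For integers $a\ge0$ and $1\le r\le\Lambda$, let $D=D(a,d,k,\Lambda,r)$ be the largest possible value of $\mathrm{Pdim}(\mathcal U)$ in Theorem 3.3 when $\mathrm{Pdim}(\mathcal F^*)\le a$ and all trees have depth at most $r$.

Let $h$ be the binary entropy function. For $B>0$, let $\psi(a,B)$ be the unique real number $N>2a$ with
$$N\big(1-h(a/N)\big)=B .$$
It exists because the left side increases continuously from 0 to $\infty$ for $N>2a$. For example, $\psi(0,B)=B$.

**Theorem 3.7.** *Put $\lambda=\Lambda+\log k$.*

1. *For all values of the parameters, $D\ge2a+d\lambda/3$. Hence $D=\Theta(a+d\lambda)$.*
2. *As $\lambda/r\to\infty$, we have $D=(1+o(1))\,\psi(a,d\lambda)$, uniformly in all the parameters.*

In particular, the worst-case pseudo-dimension in the setting of [4] is $(1+o(1))\,\psi(a,d\log 2k)$ as $k\to\infty$.

*Proof.* **A construction.** Let $K=k(2^\Lambda-1)+1$, so that $K\ge\max\{2,2^{\lambda-1}\}$. Suppose that, for each $j\in[d]$, the cube $\{0,1\}^{m_j}$ is covered by Hamming balls of radius $a_j$ with centers $c_j(0),\dots,c_j(K-1)$, not necessarily distinct. Suppose also that $\sum_ja_j\le a$. We show that $D\ge\sum_jm_j$.

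The instances are the pairs $(j,i)$ with $j\in[d]$ and $i\in[m_j]$. A parameter is $\rho=(t_1,\dots,t_d,S)$, where $t_j\in\{0,\dots,K-1\}$ and $S$ is a set of at most $a$ instances. Define
$$u_\rho(j,i)=c_j(t_j)_i\oplus\mathbb I[(j,i)\in S].$$
By the covering property, the set of all instances is shattered.

Let $\mathcal G$ consist of the thresholds $\mathbb I[t_j\ge t]$. Two thresholds on the same coordinate are never shattered, so $\mathrm{VC}(\mathcal G^*)\le d$. Let $\mathcal F$ consist of the functions $\mathbb I[x\in S]$ and $\mathbb I[x\notin S]$. Shattered members of $\mathcal F$ must involve distinct instances $x$, all of which lie in one set $S$. Hence $\mathrm{Pdim}(\mathcal F^*)\le a$.

For the instance $(j,i)$, split the $K-1$ thresholds on $t_j$ into $k$ groups of $2^\Lambda-1$ consecutive thresholds, and let each tree evaluate one group in a single batch. The leaves determine $t_j$, and hence the piece. One can instead use a multiway search with batch sizes $2^{\ell_1}-1,2^{\ell_2}-1,\dots$, for any positive integers $\ell_t$ summing to $\Lambda$. So the construction also works with every prescribed sequence of batch costs.

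**Part 1.** Let $q=\lfloor\log K\rfloor\ge\max\{1,\lambda-2\}\ge\lambda/3$. For $j\ge2$, take $m_j=q$ and $a_j=0$. For $j=1$, take $m_1=2a+q$ and $a_1=a$, and use as centers the $2^q$ strings whose first $2a+1$ bits are equal. This gives $D\ge2a+dq$.

**Part 2, lower bound.** Write $\psi=\psi(a,d\lambda)$ and $\alpha=a/\psi\le1/2$. Then $\psi\,(1-h(\alpha))=d\lambda$, so $\psi\ge d\lambda$. Fix $\varepsilon\in(0,1)$, and put $m=\lfloor(1-\varepsilon)\psi/d\rfloor$ and $a'=\lfloor a/d\rfloor$. We claim that $K$ balls of radius $a'$ cover $\{0,1\}^m$ once $\lambda$ is large in terms of $\varepsilon$.

If $\alpha>(1-\varepsilon)/2$, then $m<2a/d<2a'+2$, and two balls suffice.

Otherwise $m=\Theta_\varepsilon(\lambda)$. Since $a'\ge\lfloor\alpha m\rfloor$, Lemma A.2 and the uniform continuity of $h$ show that a ball has size $V\ge2^{mh(\alpha)-o(m)}$. Choose $\lceil m2^m/V\rceil$ centers independently and uniformly. Each string is missed with probability at most $e^{-m}<2^{-m}$, so some choice covers the cube. The number of centers is at most $2^{(1-\varepsilon)\lambda+o(\lambda)}\le K$.

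The construction therefore gives $D\ge dm\ge(1-\varepsilon-1/\lambda)\psi$.

**Part 2, upper bound.** Suppose that $N\ge(1+\varepsilon)\psi$ instances are shattered. By Lemma 3.4, inequality (4) holds with $B=d\Lambda+dr\log(e^2\Lambda/r)$. Apply Lemma A.2, take logarithms, and divide by $N$. Since $N\ge d\lambda$, this gives
$$1\le h(a/N)+\frac{d\lambda}N+\xi,\qquad\text{where }\ \xi=\frac{\log(e\lambda)}\lambda+\frac r\lambda\log\frac{e^2\lambda}r .$$
Consequently,
$$\xi\ge h(\alpha)-h\Big(\frac\alpha{1+\varepsilon}\Big)+\frac\varepsilon{1+\varepsilon}\big(1-h(\alpha)\big).$$
The right side is continuous and positive for $\alpha\in[0,1/2]$. It is therefore at least a positive constant depending only on $\varepsilon$. But $\xi\to0$ as $\lambda/r\to\infty$, a contradiction. ∎

### Extensions of the main theorem to representative settings

**Trees of unbounded cost.** The cost need not be bounded in advance. It can be measured on the training set, using only the paths of the parameter that was selected.

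**Corollary 3.8.** *Suppose that Definition 3.2 holds with no restriction on cost, and let $a=\mathrm{Pdim}(\mathcal F^*)$. Let $\chi_{\rho,\Lambda}(x)$ indicate that $\rho$ follows a path of cost greater than $\Lambda$ in some tree of $x$. With probability $1-\delta$, for all $\rho$ and all integers $\Lambda\ge1$, the left side of (2) is at most*
$$\frac HN\sum_{i=1}^N\chi_{\rho,\Lambda}(x_i)+O\left(H\sqrt{\frac{a+d(\Lambda+\log k)+\ln(2/\delta)}N}\right).$$

*Proof.* Fix $\Lambda$, and turn every node with $s_v^+>\Lambda$ into a leaf. The resulting trees have cost at most $\Lambda$. They determine $\chi=\chi_{\rho,\Lambda}$, and they determine the piece whenever $\chi=0$. Adding constants to $\mathcal F$ does not change $a$. Theorem 3.3 thus applies to the classes $\{H\chi\}$ and $\{u_\rho(1-\chi)\}$.

Apply (2) to both with failure probability $\delta2^{-\Lambda-1}$, and take a union bound over $\Lambda$. Since $0\le u_\rho\chi\le H\chi$, the empirical and true means of the remainder $u_\rho\chi$ differ by at most the larger of the two means of $H\chi$. ∎

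**Polynomial boundaries.** Let $\mathcal P\subseteq\mathbb R^p$, and let $\mathcal G$ consist of the functions $\mathbb I[q(\rho)\ge0]$ for polynomials $q$ of degree at most $\Delta$, where $\Delta\ge1$. Substituting $d=O(p\log2\Delta)$ into Theorem 3.3 would multiply $\Lambda+\log k$ by $\log2\Delta$. The correct dependence is milder. Define the *$\Delta$-cost* of a batch of $m$ functions to be
$$c(m)=\min\{m,\ \log(2\Delta m)\},$$
and that of a tree to be the largest sum along a path.

**Theorem 3.9.** *Let $\mathcal G$ be as above.*

1. *If Definition 3.2 holds with $k$ trees of $\Delta$-cost at most $\Gamma$, then for every $\gamma\ge0$,*
$$\mathrm{Pdim}_\gamma(\mathcal U)=O\big(\mathrm{Pdim}_\gamma(\mathcal F^*)+p\log(2k\Delta)+p\Gamma\big).$$
2. *For all positive integers $p,k,\Delta,k_1,\dots,k_r$, there is such a class with constant pieces, and with at most $k_t$ functions in the $t$th batch of every path, whose pseudo-dimension is $\Omega\big(p\log(2k\Delta)+p\sum_tc(k_t)\big)$.*

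The proof is in Appendix B. It follows the two steps of Lemma 3.4, with common zeros of polynomials in place of shattered sets.

## 4 Parameterized search algorithms

We use the model of Cheng and Basu [10] with one type of action. An algorithm makes at most $T$ decisions, each among at most $m\ge2$ actions, such as nodes, cuts, or branching variables. The available actions and their feature vectors depend on the instance and on the earlier decisions. The algorithm selects the action of highest score, breaking ties in a fixed order. Its utility is any function of the instance and the decisions.

**Corollary 4.1.** *Suppose the scores are computed by a ReLU network with $W$ tunable weights and biases, $L\ge1$ hidden layers, and $U$ hidden units. Then*
$$\mathrm{Pdim}(\mathcal U)=O\big(WT\log m+WL\log2U\big).$$

*Proof.* Fix an instance. There are at most $m^T$ histories at which a decision is made. For each history and each ordered pair of available actions, we build one tree, so $k\le m^{T+2}$.

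The $t$th batch of the tree tests the signs of the inputs to the units of layer $t$, for both actions. Given the earlier answers, these inputs are at most $2U$ polynomials of degree at most $t$ in the parameters. A last test compares the two scores. Thus $\Delta=L+1$ and $\Gamma=O(L\log2U)$, since $L\le U$.

The leaves of all the trees determine every decision, so the pieces are constant. Theorem 3.9 applies with $p=W$. ∎

The bound in [10] has $WLT\log m$ as its first term. Listing all activation patterns and applying [7] gives $O(WT\log m+WU)$, which is linear in the number of units.

For linear scores with $p$ weights, Cheng and Basu obtain $O(pT\log m)$. Solvers often use more of a ranking than its top element, for example by adding several cuts at once. This does not increase the bound.

**Corollary 4.2.** *Suppose that the scores are linear in $\rho\in\mathbb R^p$, and that each decision is an arbitrary function of the instance, the history, and the entire ranking of at most $m$ candidates. Then $\mathrm{Pdim}(\mathcal U)=O(pT\log m)$.*

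*Proof.* Use one tree, with a batch of at most $m^2$ halfspaces for each decision, and apply Theorem 3.3. ∎

## 5 Parameterized computational biology algorithms

We consider progressive multiple alignment as formalized in [4]. The input is $\kappa$ sequences of length $n$, placed at the leaves of a binary guide tree of depth at most $\eta$. At each internal node, the algorithm aligns the consensus sequences of the two children by maximizing a linear combination of $p$ features with weights $\rho$. The consensus sequence of the node has one letter per column of this alignment. As in [4], the chosen alignment depends on $\rho$ only through the set of maximizers. The utility is a function of the input and the alignments.

The bound in [4] is $O(p^{\eta+1}n\kappa\log(n\kappa)+p^{\eta+2})$.

**Corollary 5.1.** *For progressive alignment, $\mathrm{Pdim}(\mathcal U)=O\big(pn\kappa(1+\eta-\log\kappa)\big)$. This is $O(pn\kappa)$ when $\eta=\log\kappa+O(1)$.*

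*Proof.* At a node of height $t$, the two sequences have total length at most $n_t=n\min\{2^t,\kappa\}$. Each column of an alignment has one of three types, so there are at most $3^{n_t}$ alignments.

Once all lower nodes have been processed, one batch of at most $\kappa9^{n_t}$ halfspaces compares all pairs of alignments at all nodes of height $t$. This determines the maximizers at those nodes. The resulting tree has constant pieces and cost
$$O\Big(\sum_{t\le\eta}(n_t+\log\kappa)\Big)=O\big(n\kappa(1+\eta-\log\kappa)\big).$$
Apply Theorem 3.3 with $k=1$ and $d=p$. ∎

Not all of this gain is due to adaptivity. Listing every possible collection of intermediate alignments already gives $O(pn\kappa\eta)$.

## 6 Parameterized voting mechanisms

A neutral affine maximizer for $n$ agents has weights $\rho\in\mathbb R_{\ge0}^n$, at least one of which is zero. Given real values $v_i(j)$ for alternatives $j\in[m]$, it selects an alternative maximizing $\sum_i\rho_iv_i(j)$, with ties broken in a fixed order. The utility is the welfare $\sum_iv_i(j)$ of that alternative.

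Balcan et al. [4] state an upper bound of $O(n\log m)$ and a lower bound of $n/2$. The bit extraction behind Theorem 3.7 closes this gap.

**Theorem 6.1.** *For $n\ge3$ and $m\ge2$,*
$$(n-2)\lfloor\log m\rfloor\le\mathrm{Pdim}(\mathcal U)\le4n\log m+11n .$$

*Proof.* The selected alternative is determined by $m^2$ halfspaces in $\mathbb R^n$, so Theorem 3.3 gives the upper bound.

For the lower bound, take $\rho_1=1$, $\rho_n=0$, and $\rho_i\in[m]$ for $1<i<n$. For each such $i$ and each $s\in\{1,\dots,\lfloor\log m\rfloor\}$, define an instance by
$$v_1(j)=-j^2/2,\qquad v_i(j)=j,\qquad v_n(j)=\mathrm{bit}_s(j-1)-j+j^2/2,$$
with all other values zero. Here $\mathrm{bit}_s$ denotes the $s$th lowest binary digit. The weighted value $\rho_ij-j^2/2$ is maximized only at $j=\rho_i$, where the welfare is $\mathrm{bit}_s(\rho_i-1)$. These bits can be chosen independently, so the instances are shattered. ∎

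## 7 Subsumption of prior generalization guarantees

Theorem 3.3 with $\Lambda=1$ implies (1), and hence every bound derived from (1) in [4].

Theorem 3.9 recovers the bound of Bartlett, Indyk, and Wagner [7]. They assume that, for each instance and target, $k$ rational predicates of degree $\Delta$ decide whether the utility exceeds the target. Treat the instance and target together as the input. Each predicate is then a tree with one batch of four tests, which find the signs of its numerator and denominator.

The following example separates Theorem 3.3 from both earlier methods in Section 1.1. Let $d\ge2$, let $\mathcal P=[0,1)^d$, and let $\mathcal G$ consist of halfspaces. An instance has $k=2^d$ trees of depth $d$. Each node uses $d$ coordinate thresholds to split its box into $2^d$ boxes at an interior point. The dual function is the average of numbers stored at the $k$ leaves reached.

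For generic splitting points and numbers, the dual jumps across at least $2^{d(d-1)}$ distinct hyperplanes. Any fixed decomposition with halfspaces and constant pieces must list them all, so (1) gives a bound of order at least $d^3$. Counting by rounds also gives order $d^3$. Theorem 3.3 gives $O(d^2\log d)$.

## 8 Conclusions

For adaptively decomposable duals, the worst-case pseudo-dimension is $\Theta(a+d\log k+d\Lambda)$. A tree of cost $\Lambda$ is therefore no more expensive than a fixed list of $2^{O(\Lambda)}$ boundary functions, although it may contain far more distinct functions.

Two questions remain. We have not determined the leading constant when $\Lambda+\log k$ is comparable to the depth. Also, apart from Theorem 6.1, our lower bounds concern the worst class with given parameters, so particular algorithms may admit smaller bounds.

## A Helpful lemmas

A set $Y\subseteq\{0,1\}^E$ *shatters* $J\subseteq E$ if its projection to $J$ is all of $\{0,1\}^J$.

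**Lemma A.1 (Pajor [20]).** *For finite $E$, every $Y\subseteq\{0,1\}^E$ shatters at least $|Y|$ subsets of $E$.*

**Lemma A.2 (Standard binomial estimates).** *For integers $n\ge1$ and $j\ge0$:*

- $\binom n{\le j}\le z^{-j}(1+z)^n\le z^{-j}e^{zn}$ *for $0<z\le1$;*
- $\binom n{\le j}\le(en/j)^j$ *for $1\le j\le n$;*
- $2^{nh(j/n)}/(n+1)\le\binom n{\le j}\le2^{nh(j/n)}$ *for $j\le n/2$.*

**Lemma A.3 (Milnor [17]).** *The common zero set in $\mathbb R^p$ of any number of polynomials of degree at most $s\ge1$ has at most $s(2s-1)^{p-1}$ connected components.*

## B Additional details about polynomial boundaries (Theorem 3.9)

### B.1 The upper bound

We show that any $n$ trees of $\Delta$-cost at most $\Gamma$ satisfy
$$M([n])\le\binom n{\le p}2^{O(p(\Gamma+\log2\Delta))}.\tag{6}$$
Part 1 then follows from the derivation of (4) and (5), with $p$ in place of $d$. Put $\theta=\lceil\log2\Delta\rceil$ and $R=2^\theta\ge2\Delta$.

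**Step 1: changing the unit of time.** In this appendix, a node has *duration* $\ell_v=\lceil\log_R(k_v+1)\rceil$. We modify the trees, without decreasing $M([n])$, so that every path has total duration at most $L=\lceil3\Gamma/\theta\rceil+1$.

Call a node *small* if $k_v\le\theta$ and *large* otherwise. A small node has $c(k_v)=k_v$. A large node has $c(k_v)\ge\max\{\theta,\log(k_v+1)\}$, and hence $\ell_v+1\le3c(k_v)/\theta$.

First expand each small node into $k_v$ levels of single tests. Then proceed from the root downward. On reaching a single test, collect into one batch all single tests in the first $\theta$ levels of its subtree, stopping at large nodes. This batch has fewer than $R$ functions, so its duration is 1. Its answers determine the node at which a run leaves the collected part. Continue from a copy of that node's subtree.

On a path, each collected batch either replaces $\theta$ single tests of the original path or is followed by a large node or a leaf. The total duration is therefore at most
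$$\sum_{v\text{ small}}\frac{k_v}\theta+\sum_{v\text{ large}}(\ell_v+1)+1\le L .$$
Define $s_v$, $s_v^+$, and states as in Claim 3.6, using these durations.

**Step 2: general position.** Choose one witness parameter in each cell. From now on, a *test* $g$ is a position in the batch of a particular node of a particular tree, and $q_g$ is its polynomial.

Choose levels $\alpha_g^0<\alpha_g^1<0$, both larger than every negative value of $q_g$ at a witness. Represent answer 0 by the closed condition $q_g\le\alpha_g^0$, and answer 1 by $q_g\ge\alpha_g^1$. These two conditions are incompatible, and each witness satisfies the conditions for its own answers. For a set $S$ of tests, let
$$Z(S)=\{\rho\in\mathbb R^p:q_g(\rho)\in\{\alpha_g^0,\alpha_g^1\}\text{ for all }g\in S\}.$$

A polynomial image of $\mathbb R^p$ has measure zero in $\mathbb R^{p+1}$. We can therefore choose the levels so that $Z(S)=\emptyset$ whenever $|S|>p$. Each $Z(S)$ is defined by equations of degree at most $2\Delta$. By Lemma A.3, it has at most $(2R)^p$ connected components, and we fix a numbering of them.

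The following observation is standard; see [9, Chapter 13].

**Claim B.1.** *Let $C\subseteq\mathbb R^p$ be the closed set obtained by prescribing answers to a set $A$ of tests. If $Z(S)$ meets $C$, then there is a set $S'$ with $S\subseteq S'\subseteq S\cup A$ and $|S'|\le p$ such that $C$ contains a component of $Z(S')$.*

*Proof.* Take a maximal $S'$ between $S$ and $S\cup A$ such that $Z(S')$ meets $C$. Then $|S'|\le p$. At each point of $C\cap Z(S')$, the conditions for tests in $A\setminus S'$ hold strictly, by maximality. The polynomials of the tests in $S'$ are locally constant on $Z(S')$. Thus $C\cap Z(S')$ is nonempty, open, and closed in $Z(S')$. ∎

**Step 3: reduction to $p$ trees.** The answers along the $n$ paths of a cell define a nonempty closed set, and different cells give disjoint sets. Apply Claim B.1 with $S=\emptyset$. The cell is then determined by a set $S'$ of at most $p$ tests on its paths, together with a component of $Z(S')$.

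To specify $S'$, give the set $I$ of trees that contain its tests, the leaves reached in those trees, and its positions on those paths. A path has at most $\sum_vR^{\ell_v}\le R^L$ tests, so there are at most $\binom{pR^L}{\le p}\le(eR^L)^p$ choices of positions. Hence
$$M([n])\le\binom n{\le p}(eR^L)^p(2R)^p\max_{|I|\le p}M(I).\tag{7}$$

**Step 4: counting the cells of $p$ trees.** Fix $I$ with $|I|\le p$, and a tuple in $X_I$. Let $C_\tau$ be the closed set given by the answers at the nodes on its paths with $s_v^+\le\tau$. Then $C_1\supseteq\dots\supseteq C_L\ne\emptyset$. The set $C_\tau$ depends only on the state at time $\tau$, and different states give disjoint sets.

Put $S_{L+1}=\emptyset$. For $\tau=L,\dots,1$, define $S_\tau$ as follows.

1. Delete from $S_{\tau+1}$ the tests at nodes with $s_v=\tau$, and call the result $S$. The set $Z(S)$ meets $C_\tau$. This is immediate for $\tau=L$, and otherwise holds because $Z(S_{\tau+1})$ meets $C_{\tau+1}$.
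2. Use Claim B.1 to enlarge $S$ to a set $S_\tau$, adding only tests at nodes with $s_v^+\le\tau$, so that $C_\tau$ contains a component $K_\tau$ of $Z(S_\tau)$.

Every $S_\tau$ has at most $p$ tests, all at nodes with $s_v\le\tau-1$.

Suppose that the $j$th test at node $v$ of tree $i$ is added at time $t$. It then belongs to exactly the sets $S_t,\dots,S_{s_v+1}$. Its *lifetime* is $m=t-s_v\ge\ell_v$, so $j\le R^m$. Record the quadruple $(i,t,m,j)$ for every added test, and also record the number of each component $K_\tau$.

These data determine the tuple in $X_I$. Indeed, suppose that the state at time $\tau-1$ is known. Then all nodes on the paths with $s_v\le\tau-1$ are known. Each quadruple identifies its node through $s_v=t-m$, so the quadruples determine $S_\tau$. The recorded number gives $K_\tau$, a nonempty subset of $C_\tau$, and this determines the state at time $\tau$.

The lifetimes sum to $\sum_\tau|S_\tau|\le pL$, and at most $pLR^m$ possible quadruples have lifetime $m$. Weighting each quadruple by $(2R)^{-m}$, as in the count that follows (3), shows that the number of possible sets of quadruples is at most
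$$(2R)^{pL}\prod_{m\ge1}\big(1+(2R)^{-m}\big)^{pLR^m}\le(2eR)^{pL}.$$
Thus $M(I)\le(2eR)^{pL}(2R)^{pL}$. Since $L\log R=O(\Gamma+\log2\Delta)$, inequality (7) gives (6). ∎

### B.2 The lower bound

Let $\mathcal P=\{0,\dots,2^m-1\}^p$, and let the utility of the instance $(j,i)\in[p]\times[m]$ be the $i$th bit of $\rho_j$. This class has pseudo-dimension $pm$. Put $\mu=\lfloor\log(\Delta+1)\rfloor$. The class has the required decomposition for each of the following values of $m$.

- **$m=\lfloor\log(k+1)\rfloor$.** One threshold in each tree determines $\rho_j$.
- **$m=\mu$.** Each bit changes at most $\Delta$ times as $\rho_j$ increases, so one polynomial test computes it.
- **$m=\sum_tm_t$, where $m_t=\max\{\lfloor\log(k_t+1)\rfloor,\ \min\{k_t,\mu\}\}$.** Round $t$ reads the next $m_t$ most significant bits of $\rho_j$. On the interval identified by the earlier rounds, it uses either $2^{m_t}-1$ thresholds or one polynomial test per bit.

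If $k_t\le\mu$, then $m_t\ge k_t\ge c(k_t)$. Otherwise $c(k_t)\le\log(2\Delta k_t)\le2m_t+3\le5m_t$. The largest of the three values of $m$ is therefore $\Omega\big(\log(2k\Delta)+\sum_tc(k_t)\big)$. ∎
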